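# A Frozen Score Is Already a Policy: Imitation without Interaction in Control-Affine Systems with Strong Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based imitation learning pre-trains a diffusion model on expert states and then uses it inside a loop of discriminator fitting and reinforcement learning. We show that this loop can be removed in continuous-time control-affine systems with smooth bounded coefficients and sufficiently strong actuators. Suppose the expert has root-mean-square action $A$, and the frozen score has error $\epsilon$ along the actuated directions, both measured under the expert's discounted occupancy with mean horizon $H$. Feeding the score through the actuators together with white noise gives an occupancy within KL divergence $HA\epsilon$ of the expert's. The system may be unstable and underactuated, and its drift unknown.

Our main theorem needs neither white noise nor knowledge of the actuators. Assume deterministic dynamics, divergence-free actuator fields, and an expert whose mean action is bounded by $A$ and has bounded continuous derivatives. Consider one rule: **hold a random action of amplitude $V$, and redraw it more often when moving against the score.** This rule attains KL divergence $16HA\epsilon+A^2/V^2$ once $V$ exceeds an explicit threshold, which is of order $1/\epsilon$ for fixed regularity constants. It uses no model, no action labels and no training episodes.

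No learner that sees the expert only through such a score can improve the worst-case imitation gap $\sqrt{HA\epsilon}$ by more than a constant factor. When the drift is unknown, vanishing error without prior interaction requires unbounded amplitude. Finally, for smooth positive occupancies, a rescaled optimal vector-field discriminator is itself an imitating feedback, with root-mean-square size at most $3A$ on expert states.

## 1 Introduction

Imitation learning (IL) replaces reward design with demonstrations. In its least informative form, the demonstrations are an unordered collection of states, with no actions and no transitions. Such data show where the expert spends its time but not how it gets there. The usual remedy is interaction. Adversarial methods (Ho & Ermon, 2016) compare the learner's states with the expert's, turn the comparison into a reward, and leave it to reinforcement learning (RL) to find the actions.

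Diffusion models have recently entered this loop. SMILING (Wu et al., 2025) and Diffusion-Guided Adversarial Imitation Learning (DGAIL; Anonymous, 2026) pre-train the score of the expert's state distribution and freeze it. DGAIL then trains a vector-field discriminator against the learner's rollouts. Both methods collapse these vector fields into a scalar reward, and both guarantees contain the error of an RL solver. Yet a score is a field of directions on the state space, and in continuous control a policy is one too. We ask whether the frozen score can be used to act directly.

There is an obvious objection. A robot cannot follow an arbitrary vector field. Many of its coordinates have no actuator, and they move under a drift that the learner does not know. Following the score in the remaining coordinates involves no planning, so nothing seems to keep the robot from falling.

The answer comes from a thought experiment about the expert. Add to the expert's action a random motion along the actuators that is reversible with respect to the expert's occupancy. The occupancy does not change, in any coordinate. If the random motion is strong, the expert's own action is statistically almost invisible beneath it, and deleting that action changes the occupancy very little. What remains is a policy built from the score alone.

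We develop this argument into two policies. **Score feedback** uses the actuator matrix but nothing else about the system (Theorem 1). **Score-guided tumbling** uses no part of the dynamics and takes bounded, piecewise constant actions (Theorem 2). For both, the score need only be accurate on expert states and along actuated directions. Neither bound involves a stability constant, a mixing time or an isoperimetric constant. The dependence on horizon, expert effort and score error is optimal (Theorem 3).

The price is strong, rapid actuation, and Theorem 4 shows that large amplitudes cannot be avoided without prior interaction. If one batch of rollouts is available, a single fit of a DGAIL discriminator can replace most of the noise by an ordinary feedback (Theorem 5). No result uses RL. All upper bounds assume that the expert's occupancy has a square-integrable score along the actuators. This excludes, for example, an expert confined to a curve that the actuators can push it off.

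## 2 Related Work

**Imitation from states alone.** Torabi et al. (2018) learn an inverse dynamics model by interaction and use it to label expert transitions. FAIL (Sun et al., 2019) solves one minimax problem per time step. It needs time-indexed observations, polynomially many episodes, and discriminators with small inherent Bellman error. MobILE (Kidambi et al., 2021) learns a model by optimistic exploration. Swamy et al. (2023) avoid global exploration by resetting the learner to expert states. SMILING and DGAIL apply to general Markov decision processes, given an RL solver. The training-free policies of Mishra & Manchester (2026) use action labels. We know of no earlier imitation guarantee for underactuated systems that uses neither interaction, nor action labels, nor a model. Simchowitz et al. (2025) prove exponential error compounding for offline imitation in continuous control. Our setting differs because we assume an accurate actuated score and allow strong randomized actuation.

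**Scores in sampling and control.** The closest mathematical precedent is the bound of Guo et al. (2025) for annealed Langevin diffusion. They bound its error by the kinetic energy of a curve of distributions, using the device of adding a reversible motion and deleting the transport field. Albergo et al. (2023) obtain a trade-off between velocity error and score error by tuning the noise. These results concern a sampler that moves every coordinate freely. Theorem 1 carries their mechanism to underactuated systems with unknown drift and to discounted occupancies. Theorem 2 needs a different argument, because the learner cannot compute the Langevin direction.

Switching rules that preserve a prescribed density appear in optimotaxis (Mesquita et al., 2008), which is modeled on bacterial chemotaxis, and in the zig-zag sampler (Bierkens et al., 2019). Our rule belongs to this family. What we add is that it imitates an expert under an unknown drift that does not preserve that density. Feeding a gradient through the actuators goes back to Jurdjevic & Quinn (1978). Elamvazhuthi et al. (2025) use time-reversed diffusions to steer control systems with known dynamics.

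## 3 Preliminaries

Write $C_b^k$ for functions that are bounded and have bounded continuous derivatives up to order $k$. Write $\|g\|_\rho=(\mathbb E_\rho|g|^2)^{1/2}$, where $|\cdot|$ is the Euclidean or Frobenius norm. Physical time is $h$ and diffusion time is $t$.

### 3.1 Control System and State Occupancy

The state $x_h\in\mathbb R^d$ and action $a_h\in\mathbb R^m$ obey

$$dx_h=\big(F(x_h)+B(x_h)a_h\big)\,dh+\Sigma(x_h)\,dW_h,\qquad x_0\sim\mu_0. \tag{1}$$

Throughout, $F,B,\Sigma\in C_b^\infty$. The number of actuators $m$ may be much smaller than $d$, and $\Sigma$ may be degenerate or zero. Let $b_1,\dots,b_m$ be the columns of $B$, and put

$$D_i=b_i\cdot\nabla,\qquad D=B^\top\nabla,\qquad \mathcal L_0=F\cdot\nabla+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2).$$

Let $\tau$ be an independent exponential time with mean $H$. The *occupancy* $\rho_\pi$ of a policy is the law of $x_\tau$. Policies may be randomized and history dependent. If $\mathbb E|a_\tau|^2<\infty$, the *mean action* is $a_\pi(x)=\mathbb E[a_\tau\mid x_\tau=x]$. Itô's formula for $e^{-h/H}\varphi(x_h)$ shows that $(\rho,a)=(\rho_\pi,a_\pi)$ satisfies the flow equation

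$$\mathbb E_\rho\varphi-\mathbb E_{\mu_0}\varphi=H\,\mathbb E_\rho\big[\mathcal L_0\varphi+a\cdot D\varphi\big]\qquad(\varphi\in C_b^2). \tag{2}$$

When $\Sigma=0$, the chain rule gives (2) for $\varphi\in C_b^1$. We call a probability measure $\rho$ and a field $a\in L^2(\rho)$ a *feasible pair* if (2) holds. The expert's pair is $(\rho_E,a_E)$.

The *imitation gap* is

$$\mathrm{TV}(\rho_\pi,\rho_E)=\sup_{c:\mathbb R^d\to[0,1]}\big|\mathbb E_{\rho_\pi}c-\mathbb E_{\rho_E}c\big|.$$

For episodes of fixed length $H$, append the elapsed time to the state. The gap in time-averaged cost is then at most $e$ times the gap above.

### 3.2 The Actuated Score

A measure $\rho$ has *actuated score* $\sigma\in L^2(\rho;\mathbb R^m)$ if

$$\mathbb E_\rho[D_i\varphi]=-\mathbb E_\rho[\sigma_i\varphi]\qquad(\varphi\in C_b^1,\ 1\le i\le m). \tag{3}$$

For a positive $C^1$ density, $\sigma_i=b_i\cdot\nabla\log\rho+\nabla\cdot b_i$, provided this is square integrable. We assume that $\rho_E$ has an actuated score $\sigma_E$.

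The learner is given a frozen field $\hat s\in C_b^\infty(\mathbb R^d;\mathbb R^d)$. Define $\hat\sigma_i=b_i\cdot\hat s+\nabla\cdot b_i$, and let $A,\epsilon>0$ satisfy

$$\|a_E\|_{\rho_E}\le A,\qquad \|\hat\sigma-\sigma_E\|_{\rho_E}\le\epsilon. \tag{4}$$

The field $\hat s$ need not be a gradient. It need not be accurate away from the expert or in unactuated directions.

### 3.3 Diffusion Models

We use the forward process $x^{(t)}=x+\sqrt t\,\xi$, with $x\sim\rho_E$ and $\xi\sim\mathcal N(0,I)$. This is the variance-preserving process up to rescaling. Let $s_{E,t}$ be the score of $x^{(t)}$. Denoising score matching (Song et al., 2021) trains a network $s_\psi$ to reduce

$$\epsilon_{\rm score}(t)^2=\mathbb E\big|s_\psi(x^{(t)},t)-s_{E,t}(x^{(t)})\big|^2.$$

One noise level of this network supplies a field of the required kind.

**Lemma 1.** *Suppose $\rho_E$ has a positive density whose score is square integrable and $\Lambda$-Lipschitz. Let $t>0$ and let $s_\psi(\cdot,t)$ be bounded. Then $\hat s(x)=\mathbb E_\xi\, s_\psi(x+\sqrt t\xi,t)$ belongs to $C_b^\infty$, and*

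$$\|\hat\sigma-\sigma_E\|_{\rho_E}^2\le\sup_x\|B(x)\|_{\rm op}^2\,\big(\epsilon_{\rm score}(t)^2+\Lambda^2dt\big).$$

Appendix A.1 gives the proof.

## 4 Method: Acting Directly on the Frozen Score

### 4.1 Score Feedback through the Actuators

For $u\in C_b^\infty(\mathbb R^d;\mathbb R^m)$ and $\kappa>0$, let $\pi(u,\kappa)$ be the policy that applies $u(x)$ plus white noise:

$$dx_h=(F+Bu)\,dh+\sqrt{2\kappa}\,B\circ dW'_h+\Sigma\,dW_h.$$

Here $W'$ is an independent Brownian motion. The integral $\circ$ is Stratonovich, as is appropriate for a limit of rapidly varying physical actions. The generator is

$$\mathcal L=\mathcal L_0+u\cdot D+\kappa\textstyle\sum_iD_i^2. \tag{5}$$

*Score feedback* with gain $\kappa$ is the policy $\pi(\kappa\hat\sigma,\kappa)$.

**Why a mixing argument fails.** The added terms $\kappa\sum_i(D_i^2+\hat\sigma_iD_i)$ form a Langevin generator. However, it moves only along the actuators, and it may take exponentially long to cross between modes. We therefore compare flow equations. The tool is a discounted form of the variational method of Donsker & Varadhan (1975).

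**Lemma 2.** *Let $\mathcal L$ generate either a diffusion with $C_b^\infty$ coefficients, or a process that switches between finitely many $C_b^\infty$ vector fields at $C_b^\infty$ rates. In the second case the index of the current field is part of the state. Let $\rho$ be the law of the process at time $\tau$ when started from $\mu$. Suppose probability measures $q,q_0$ satisfy*

$$\mathbb E_q\varphi-\mathbb E_{q_0}\varphi-H\,\mathbb E_q\big[e^{-\varphi}\mathcal Le^\varphi\big]\le\delta\qquad\text{for all }\varphi\in C_b^\infty. \tag{6}$$

*Then $\mathrm{KL}(q\|\rho)\le\delta+\mathrm{KL}(q_0\|\mu)$.*

**Proposition 1 (Occupancy comparison).** *Let $(\rho,a)$ be feasible and let $\rho$ have actuated score $\sigma$. Then*

$$\mathrm{KL}\big(\rho\,\|\,\rho_{\pi(u,\kappa)}\big)\le\frac H{4\kappa}\,\|a+\kappa\sigma-u\|_\rho^2. \tag{7}$$

Both are proved in Appendix A. The drift and the process noise are absent from (7), because the learner and the reference pair share them.

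### 4.2 A Model-Free Algorithm

Score feedback needs $B$, and its actions are unbounded. Both requirements can be removed. While holding an action, the learner observes its own velocity $\dot x$. The scalar $\hat s(x)\cdot\dot x$ tells it whether it is moving with or against the score.

**Algorithm 1 (Score-guided tumbling).** *Input:* frozen field $\hat s$, amplitude $V$, rate $\beta$.

1. Draw $w$ uniformly from $\{-1,1\}^m$.
2. Hold the action $Vw$ for an independent exponential time of mean $1/(2\beta)$.
3. With probability $\frac12-\frac{\hat s(x)\cdot\dot x}{2\beta}$, clipped to $[0,1]$, redraw $w$ uniformly. Return to step 2.

The algorithm makes one evaluation of $\hat s$ per decision and stores only its current action. Nothing is trained, so its guarantee holds in the first episode.

### 4.3 Theoretical Analysis

We first treat known actuators and then the model-free rule.

**Theorem 1.** *Under (4), score feedback with gain $\kappa$ has an occupancy $\rho_\kappa$ satisfying*

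$$\mathrm{KL}(\rho_E\|\rho_\kappa)\le\frac{H(A+\kappa\epsilon)^2}{4\kappa}.$$

*For $\kappa=A/\epsilon$, this gives*

$$\mathrm{KL}(\rho_E\|\rho_\kappa)\le HA\epsilon,\qquad \mathrm{TV}(\rho_\kappa,\rho_E)\le\sqrt{HA\epsilon/2}. \tag{8}$$

*Proof.* Apply Proposition 1 to $(\rho_E,a_E)$ with $u=\kappa\hat\sigma$. Then use the triangle inequality in $L^2(\rho_E)$ and Pinsker's inequality. ∎

**Theorem 2.** *Assume (4), and in addition:*

1. *$\Sigma=0$;*
2. *$\nabla\cdot b_i=0$ for every $i$;*
3. *$a_E\in C_b^1$ and $\sup_x|a_E(x)|\le A$.*

*Writing $\nabla a_E$ for the Jacobian, define*

$$K_0=\max\Big\{A\sup_x|\hat s\cdot F|,\ \|(\nabla a_E)F\|_{\rho_E}\Big\},\qquad K_1=\max\Big\{A\sup_x|B^\top\hat s|_1,\ \|(\nabla a_E)B\|_{\rho_E}\Big\}.$$

*Run Algorithm 1 with*

$$V\ge\max\Big\{2\sqrt m\,A,\ \ 2\sqrt{K_0/\epsilon},\ \ 4K_1/\epsilon\Big\},\qquad\beta=V^2\epsilon/A. \tag{9}$$

*Then its occupancy $\rho$ satisfies*

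$$\mathrm{KL}(\rho_E\|\rho)\le16HA\epsilon+\frac{A^2}{V^2}. \tag{10}$$

Appendix B gives the proof. It tilts the distribution of $w$ so that the mean action equals $a_E$. Every resulting defect in the flow equation then has mean zero over $w$, and the random redraws absorb such defects.

Assumption 2 is natural for mechanical systems. In position–velocity coordinates, each $b_i$ points along the velocities and depends only on the positions, so it is divergence-free. Rigid-body models with smooth contact forces fit (1) after their coefficients are truncated far from the region of interest. Assumption 3 concerns only the conditional mean action, so the expert may be stochastic.

The parameters in (9) depend on the system only through upper bounds. One policy therefore works simultaneously for every system that satisfies these bounds and in which $\rho_E$ is achievable. The demonstrator's own dynamics are irrelevant.

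*Remark 1 (Instance-dependent gap).* For $c\in[0,1]$, Lemma 7 of Anonymous (2026) states that $|\mathbb E_Pc-\mathbb E_Qc|\le2\sqrt{\mathrm{Var}_Q(c)}\,D_H+2D_H^2$, where $D_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $D_H^2\le\mathrm{KL}$, either KL bound $\delta$ above gives a cost gap of at most $2\sqrt{\mathrm{Var}_{\rho_E}(c)\,\delta}+2\delta$.

*Remark 2 (Warm start).* Given a nominal feedback $a_0\in C_b^\infty$, take $u=a_0+\kappa\hat\sigma$. Theorem 1 then holds with $A$ replaced by any positive bound on $\|a_E-a_0\|_{\rho_E}$. The KL bound becomes $H$ times the product of the policy error and the score error.

## 5 Optimality and Additional Results

### 5.1 Lower Bounds

In terms of $H$, $A$ and $\epsilon$, the rate in (8) cannot be improved. This remains true with known dynamics, unlimited interaction and access to every noise level.

**Theorem 3.** *Fix $H,A,\epsilon>0$ and the scalar system $\dot x=a$. There are an initial law, two experts with constant actions $\pm A$, and one family of fields $s_\psi(\cdot,t)\in C_b^\infty$ such that:*

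1. *for both experts, $\epsilon_{\rm score}(t)\le\epsilon$ at every $t\ge0$;*
2. *every learner that sees the expert only through $s_\psi$ has expected imitation gap at least $\frac1{10}\min\{1,\sqrt{HA\epsilon}\}$ for one of them.*

These instances satisfy the assumptions of Theorem 2 with $\hat s=s_\psi(\cdot,0)$. Algorithm 1 is therefore also optimal up to a constant once $V^2\ge A/(H\epsilon)$.

Theorem 3 concerns accuracy at each noise level. If the score error integrated over all levels is much smaller than $HA\epsilon$, the bounds of SMILING and DGAIL can be better, provided their RL and learner-side errors are small too.

The next result concerns amplitude. Call a policy *piecewise constant* if it changes its action finitely often in each bounded time interval, using only its past trajectory and internal randomness.

**Theorem 4.** *There are $c>0$ and two systems with $d=3$, $m=1$, $H=1$, each with an expert satisfying the assumptions of Theorem 2, for which $\mu_0$, $B$ and $\rho_E$ coincide and $\hat\sigma=\sigma_E$. For every $V\ge1$, every piecewise constant policy with $|a_h|\le V$ has imitation gap at least $c/V^2$ in one of the two systems.*

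On these systems, Theorem 2 with $\epsilon$ of order $1/V$ gives a gap of $O(V^{-1/2})$. An amplitude polynomial in the inverse gap is thus both necessary and sufficient for them. We do not determine the exact exponent. Appendix C proves both lower bounds.

### 5.2 Additional Results

We now return to the DGAIL game. Its objective is a variational form of the score matching identity of Hyvärinen (2005). Restrict it to undiffused states and to discriminator fields $Bf$, with penalty $|f|^2$:

$$\mathcal J(\rho,f)=\mathbb E_\rho\big[2(Bf)\cdot\hat s+2\nabla\cdot(Bf)-|f|^2\big],\qquad G(\rho)=\sup_{f\in C_b^1(\mathbb R^d;\mathbb R^m)}\mathcal J(\rho,f). \tag{11}$$

If $G(\rho)<\infty$, then $\rho$ has an actuated score $\sigma$, and the maximizer in $L^2(\rho)$ is $f^\star=\hat\sigma-\sigma$ (Appendix D.1).

**A certificate without diffusion.** For general distributions, a Fisher divergence at one noise level can miss the weights of separated modes (Wenliang & Kanagawa, 2020). The value $G$ also ignores all unactuated directions. Nevertheless, it controls the imitation gap of every policy with bounded effort.

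**Corollary 1.** *Under (4), every feasible pair $(\rho,a)$ satisfies*

$$\mathrm{TV}(\rho,\rho_E)^2\le\frac H2\,\big(A+\|a\|_\rho\big)\big(\epsilon+\sqrt{G(\rho)}\big).$$

**The discriminator as a policy.** Suppose we roll out score feedback and maximize (11) once on the resulting states. The fitted field can replace most of the noise, in the manner of the probability flow of Song et al. (2021).

**Theorem 5.** *Assume (4), take $\kappa=A/\epsilon$, and suppose $G(\rho_\kappa)<\infty$. Let $f^\star$ be the optimal discriminator for $\rho_\kappa$.*

1. *The pair $(\rho_\kappa,\kappa f^\star)$ is feasible.*
2. *Let $f\in C_b^\infty$ have suboptimality $\epsilon_f^2=G(\rho_\kappa)-\mathcal J(\rho_\kappa,f)$. For every $\kappa_0\in(0,\kappa]$, the policy $\pi\big(\kappa_0\hat\sigma+(\kappa-\kappa_0)f,\ \kappa_0\big)$ has imitation gap at most*
$$\sqrt{HA\epsilon/2}+\kappa\,\epsilon_f\sqrt{H/(8\kappa_0)}.$$
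3. *If $\rho_E$ and $\rho_\kappa$ have positive $C^2$ densities, then for $\nu\in\{\rho_E,\rho_\kappa\}$,*
$$\|\kappa f^\star\|_\nu\le\|a_E\|_\nu+2\kappa\,\|\hat\sigma-\sigma_E\|_\nu.$$
*In particular, $\|\kappa f^\star\|_{\rho_E}\le3A$.*

A better fit permits a smaller residual noise $\kappa_0$. Although $\kappa$ grows as $\epsilon\to0$, the limiting feedback $\kappa f^\star$ stays comparable to the expert's action on expert states. Appendix D proves Corollary 1 and Theorem 5.

## 6 Conclusion

In control-affine systems with strong actuators, the score of the expert's occupancy contains enough information to imitate. With known actuators it can be applied as a noisy feedback. Under the assumptions of Theorem 2, a switching rule achieves the same optimal rate without a model. Our results do not cover coarse control intervals, experts that saturate the actuators, or occupancies without an actuated score. The optimal dependence on amplitude remains open.

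## A Proof of Proposition 1 and the Auxiliary Lemmas

### A.1 Proof of Lemma 1

The Gaussian convolution of a bounded function lies in $C_b^\infty$. Let $s_E=\nabla\log\rho_E$. Differentiating the convolution that defines the law of $x^{(t)}$ gives the classical identity $s_{E,t}(x^{(t)})=\mathbb E[s_E(x)\mid x^{(t)}]$. By Jensen's inequality and orthogonality,

$$\|\hat s-s_E\|_{\rho_E}^2\le\mathbb E|s_\psi(x^{(t)},t)-s_E(x)|^2=\epsilon_{\rm score}(t)^2+\mathbb E|s_{E,t}(x^{(t)})-s_E(x)|^2.$$

The conditional expectation is the best predictor. The last term is therefore at most $\mathbb E|s_E(x^{(t)})-s_E(x)|^2\le\Lambda^2dt$. Finally, $\hat\sigma-\sigma_E=B^\top(\hat s-s_E)$. ∎

### A.2 Proof of Lemma 2

Let $P_h$ be the semigroup. It maps $C_b^\infty$ into itself, with derivative bounds that are uniform on bounded time intervals, and $\partial_hP_hf=\mathcal LP_hf$ for $f\in C_b^\infty$. For diffusions this follows from the smoothness of stochastic flows and needs no ellipticity (Kunita, 1990). For switching processes it follows from the Duhamel series, since the jump part of $\mathcal L$ is bounded on every $C_b^k$. The sizes of these bounds will not matter.

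Fix $g\in C_b^\infty$ and $T>0$, and define

$$v_T=e^{-T/H}+\frac1H\int_0^Te^{-h/H}P_he^g\,dh.$$

Then $v_T\in C_b^\infty$ and $v_T\ge\min\{1,e^{\inf g}\}$. Hence $\varphi=\log v_T\in C_b^\infty$. Integration by parts in $h$ gives

$$H\mathcal Lv_T=v_T-e^g+e^{-T/H}(P_Te^g-1).$$

The last term tends to zero uniformly as $T\to\infty$. Therefore, uniformly in the state,

$$-He^{-\varphi}\mathcal Le^\varphi=e^{g-\varphi}-1+o(1)\ge g-\varphi+o(1).$$

Insert this in (6) and apply the entropy inequality to $q_0$:

$$\mathbb E_qg\le\delta+\mathbb E_{q_0}\varphi+o(1)\le\delta+\mathrm{KL}(q_0\|\mu)+\log\mathbb E_\mu v_T+o(1).$$

As $T\to\infty$, $\mathbb E_\mu v_T\to\mathbb E_\rho e^g$. Thus

$$\mathbb E_qg-\log\mathbb E_\rho e^g\le\delta+\mathrm{KL}(q_0\|\mu).$$

Every bounded measurable function is a bounded $(q+\rho)$-almost-everywhere limit of $C_b^\infty$ functions. The inequality therefore holds for all bounded measurable $g$. The supremum of its left side over such $g$ is $\mathrm{KL}(q\|\rho)$. ∎

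### A.3 Proof of Proposition 1

For the generator (5),

$$e^{-\varphi}\mathcal Le^\varphi=\mathcal L\varphi+\kappa|D\varphi|^2+\tfrac12|\Sigma^\top\nabla\varphi|^2.$$

Applying (3) to $D_i\varphi$ gives $\mathbb E_\rho\sum_iD_i^2\varphi=-\mathbb E_\rho[\sigma\cdot D\varphi]$. Together with (2), this yields

$$\mathbb E_\rho\varphi-\mathbb E_{\mu_0}\varphi-H\,\mathbb E_\rho\mathcal L\varphi=H\,\mathbb E_\rho\big[(a+\kappa\sigma-u)\cdot D\varphi\big]\qquad(\varphi\in C_b^2). \tag{12}$$

With $q=\rho$ and $q_0=\mu_0$, the left side of (6) is therefore at most

$$H\,\mathbb E_\rho\big[(a+\kappa\sigma-u)\cdot D\varphi-\kappa|D\varphi|^2\big]\le\frac H{4\kappa}\|a+\kappa\sigma-u\|_\rho^2.$$

Lemma 2 completes the proof. ∎

## B Proof of Theorem 2: Imitation without a Model

### B.1 The Closed Loop and a Comparison Measure

Let $\nu$ be uniform on $\{-1,1\}^m$. Write $\mathbb E_w$ for averaging under $\nu$ at fixed $x$, and $\mathbb E$ for averaging under $\rho_E\otimes\nu$. Put $X_w=F+VBw$.

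By assumption 2, $\hat\sigma=B^\top\hat s$. By (9), every $a\in[-V,V]^m$ satisfies

$$|\hat s\cdot(F+Ba)|\le\frac{K_0+VK_1}A\le\frac\beta2. \tag{13}$$

The clipping in Algorithm 1 is thus inactive. The pair $(x,w)$ starts from $\mu_0\otimes\nu$ and has generator

$$\mathcal L\varphi=X_w\cdot\nabla\varphi+r\,(\mathbb E_w\varphi-\varphi),\qquad r=\beta-\hat s\cdot F-Vw\cdot\hat\sigma\ge\beta/2.$$

Define $z(x,w)=w\cdot a_E(x)/V$. Then

$$|z|\le\tfrac12,\qquad\mathbb E_wz=0,\qquad\mathbb E_wz^2\le A^2/V^2,\qquad\mathbb E_w[(1+z)Vw]=a_E. \tag{14}$$

We apply Lemma 2 to the probability measures

$$q=(1+z)\,\rho_E\otimes\nu,\qquad q_0=(1+z)\,\mu_0\otimes\nu.$$

The state marginal of $q$ is $\rho_E$. Since KL is at most the $\chi^2$ divergence,

$$\mathrm{KL}(q_0\|\mu_0\otimes\nu)\le A^2/V^2. \tag{15}$$

### B.2 The Defect in the Flow Equation

Fix $\varphi(x,w)\in C_b^\infty$, and set

$$\bar\varphi=\mathbb E_w[(1+z)\varphi],\qquad\tilde\varphi=\varphi-\bar\varphi,\qquad\varphi^\circ=\varphi-\mathbb E_w\varphi.$$

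These functions lie in $C_b^1$. At every $x$ they satisfy

$$\mathbb E_w[(1+z)\tilde\varphi]=0,\qquad\tilde\varphi=\varphi^\circ-\mathbb E_w[z\varphi^\circ]. \tag{16}$$

Apply the expert's flow equation to $\bar\varphi$ and use (14):

$$\mathbb E_q\varphi-\mathbb E_{q_0}\varphi=H\,\mathbb E_{\rho_E}[(F+Ba_E)\cdot\nabla\bar\varphi]=H\,\mathbb E_q[X_w\cdot\nabla\bar\varphi].$$

Let $w'\sim\nu$ be independent, and put $\Delta=\varphi(x,w')-\varphi(x,w)$. Then $\mathbb E_{w'}\Delta=-\varphi^\circ$ and

$$e^{-\varphi}\mathcal Le^\varphi=X_w\cdot\nabla\varphi+r\,\mathbb E_{w'}[e^\Delta-1].$$

The left side of (6), divided by $H$, consequently equals

$$-\mathbb E\big[(1+z)X_w\cdot\nabla\tilde\varphi\big]+\mathbb E\big[(1+z)r\varphi^\circ\big]-\mathcal D, \tag{17}$$

where $\mathcal D=\mathbb E\big[(1+z)r\,\mathbb E_{w'}(e^\Delta-1-\Delta)\big]$.

By the product rule, the first term of (17) is

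$$-\mathbb E\big[X_w\cdot\nabla\big((1+z)\tilde\varphi\big)\big]+\mathbb E\big[\tilde\varphi\,X_w\cdot\nabla z\big].$$

In the first of these expectations, the contribution of $F$ vanishes by (16), because $F$ does not depend on $w$. The contribution of $VBw$ is evaluated by (3). The first term of (17) is thus $\mathbb E[\tilde\varphi Y]$, where

$$Y=(1+z)Vw\cdot\sigma_E+\frac{w\cdot j}V+w^\top Jw,\qquad j=(\nabla a_E)F,\qquad J=(\nabla a_E)B.$$

We have $\mathbb E_wY=a_E\cdot\sigma_E+\operatorname{tr}J$. The second identity in (16) gives

$$\mathbb E[\tilde\varphi Y]=\mathbb E\big[\varphi^\circ(Y-z\,\mathbb E_wY)\big].$$

The first two terms of (17) therefore sum to the inner product of $\varphi^\circ$ with $(1+z)r+Y-z\,\mathbb E_wY$. Since $\mathbb E_w\varphi^\circ=0$, we may subtract any function of $x$ from the latter. Subtracting $\beta-\hat s\cdot F+\operatorname{tr}J$ shows that (17) equals $\mathbb E[\varphi^\circ R]-\mathcal D$, with

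$$\begin{aligned}R={}&z\big(\beta-\hat s\cdot(F+Ba_E)\big)+\big((1+z)Vw-za_E\big)\cdot(\sigma_E-\hat\sigma)\\&+\frac{w\cdot j}V+\big(w^\top Jw-\operatorname{tr}J\big)-z\operatorname{tr}J.\end{aligned} \tag{18}$$

### B.3 Absorbing the Defect

We bound the terms of (18) in $L^2(\rho_E\otimes\nu)$.

- By (13) and (14), the first has norm at most $3\beta A/(2V)=\frac32V\epsilon$.
- The second has norm at most $(\frac32V+A^2/V)\epsilon\le\frac74V\epsilon$.
- The third has norm at most $K_0/V\le\frac14V\epsilon$.
- For the fourth, $\mathbb E_w(w^\top Jw-\operatorname{tr}J)^2=\sum_{i<k}(J_{ik}+J_{ki})^2\le2|J|^2$. For the fifth, $\mathbb E_w(z\operatorname{tr}J)^2\le mA^2|J|^2/V^2\le|J|^2/4$. Together they have norm at most $2K_1\le\frac12V\epsilon$.

Hence $\|R\|\le4V\epsilon$.

Next, $(1+z)r\ge\beta/4$ and $e^\Delta-1-\Delta\ge0$. Exchanging $w$ and $w'$ changes the sign of $\Delta$. Therefore

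$$\mathcal D\ge\frac\beta4\,\mathbb E\,\mathbb E_{w'}[\cosh\Delta-1]\ge\frac\beta8\,\mathbb E\,\mathbb E_{w'}\Delta^2=\frac\beta4\|\varphi^\circ\|^2.$$

It follows that (17) is at most

$$\|R\|\,\|\varphi^\circ\|-\frac\beta4\|\varphi^\circ\|^2\le\frac{\|R\|^2}\beta\le16A\epsilon.$$

So (6) holds with $\delta=16HA\epsilon$. By Lemma 2 and (15), the KL divergence of $q$ from the law of $(x_\tau,w_\tau)$ is at most $16HA\epsilon+A^2/V^2$. Passing to state marginals proves (10). ∎

## C Proofs of Theorems 3 and 4: Lower Bounds

### C.1 Proof of Theorem 3

Set $v=3HA/(2\epsilon)$ and $\mu_0=\mathcal N(0,v)$. The two occupancies $\rho_\pm$ are the laws of $\sqrt vZ\pm HAU$, where $Z$ is standard normal and $U$ is an independent exponential variable of mean one. Differentiating these Gaussian mixtures gives the diffused scores

$$s_{\pm,t}(y)=\frac{-y\pm HA\,\mathbb E[U\mid x^{(t)}=y]}{v+t}.$$

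Each is within $L^2$ distance $\sqrt2HA/v=\frac{2\sqrt2}3\epsilon<\epsilon$ of $g_t(y)=-y/(v+t)$.

Take $s_\psi(y,t)=M\tanh(g_t(y)/M)$, which differs from $g_t$ by at most $g_t^2/(2M)$. The fourth moments of $g_t(x^{(t)})$ are bounded uniformly in $t\ge0$. A large enough $M$ therefore gives the first claim.

Put $r=HA/\sqrt v=\sqrt{2HA\epsilon/3}$. By concavity, $\mathbb P(|Z|\le r)\ge0.68\min\{1,r\}$. Hence

$$\rho_+(0,\infty)-\rho_-(0,\infty)=\mathbb P(|Z|\le rU)\ge e^{-1}\,\mathbb P(|Z|\le r)\ge\tfrac14\min\{1,r\}.$$

The learner receives the same information in both cases. By the triangle inequality, one of its two expected gaps is at least $\frac18\min\{1,r\}\ge\frac1{10}\min\{1,\sqrt{HA\epsilon}\}$. ∎

### C.2 Proof of Theorem 4

**The two systems.** Write $x=(x_1,x_2,x_3)$. Let $p$ be a positive smooth density on $\mathbb R$ that is constant on $[-2,2]$ and has $(\log p)'\in C_b^\infty$. Let $\chi$ be smooth, supported in $(-2,2)$, and equal to one on $[-1,1]$. Define

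$$\mu_0=p\otimes p\otimes\delta_0,\qquad B=(1,0,0)^\top,\qquad F_\pm=\big(0,\ \pm\chi'(x_1)\chi(x_2),\ 1\big)^\top.$$

The experts use the feedbacks $a_\pm=\mp\chi(x_1)\chi'(x_2)$. In the $(x_1,x_2)$ plane, each closed-loop field is divergence-free and is supported where $p\otimes p$ is constant. It therefore preserves $p\otimes p$. Both experts have occupancy $\rho_E=p\otimes p\otimes\mathrm{Exp}(1)$. The field $\hat s=((\log p)'(x_1),0,0)^\top$ gives $\hat\sigma=\sigma_E$.

**A test function.** Choose $\alpha\in C_b^\infty(\mathbb R)$ whose derivative is nonnegative, nonzero and supported in $(-\frac12,\frac12)$. Choose a nonzero smooth $\zeta\ge0$ supported in $(0,\frac12)$. Put

$$\varphi=\alpha(x_1)\chi'(x_2)\zeta(Vx_3),\qquad g_\pm=\varphi-F_\pm\cdot\nabla\varphi.$$

Then $\mathbb E_{\mu_0}\varphi=0$, and $\sup|g_\pm|\le CV$ with $C$ independent of $V\ge1$. The experts' flow equations give

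$$\mathbb E_{\rho_E}g_\pm=\mp I,\qquad I=\mathbb E_{\rho_E}\big[\alpha'(x_1)\chi'(x_2)^2\zeta(Vx_3)\big]\ge c_0/V,$$

where $c_0>0$ is independent of $V$.

**Coupling.** Let $\rho_\pm$ be the learner's occupancies in the two systems. Its flow equations give $\mathbb E_{\rho_\pm}g_\pm=\mathbb E_\pm[a_\tau\,\partial_1\varphi(x_\tau)]$.

Run both systems with the same initial state and internal randomness. They agree on $\{|x_1|\le1\}$, so the states and actions coincide until $|x_1|\ge1$ first occurs. Suppose $\partial_1\varphi\neq0$ at time $h$ in either run. Then $h<1/(2V)$ and $|x_1|<\frac12$ at that time. Since $|\dot x_1|\le V$, the run has stayed in $\{|x_1|<1\}$ throughout $[0,h]$. The two integrands are therefore identical, and $\mathbb E_{\rho_+}g_+=\mathbb E_{\rho_-}g_-$.

This common value is at distance at least $I$ from one of $-I$ and $I$. In the corresponding system, $2CV\cdot\mathrm{TV}(\rho_\pm,\rho_E)\ge c_0/V$. ∎

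## D Proofs of Corollary 1 and Theorem 5

### D.1 The Optimal Discriminator

Write $\mathcal J(\rho,f)=2\lambda(f)-\|f\|_\rho^2$, where $\lambda(f)=\mathbb E_\rho[f\cdot\hat\sigma+\sum_iD_if_i]$. If $G(\rho)<\infty$, rescaling $f$ shows that $\lambda(f)^2\le G(\rho)\|f\|_\rho^2$. The space $C_b^1$ is dense in $L^2(\rho)$, so $\lambda(f)=\mathbb E_\rho[f\cdot f^\star]$ for a unique $f^\star\in L^2(\rho)$. Then $\sigma=\hat\sigma-f^\star$ satisfies (3), and

$$G(\rho)=\|f^\star\|_\rho^2,\qquad G(\rho)-\mathcal J(\rho,f)=\|f-f^\star\|_\rho^2. \tag{19}$$

### D.2 Proof of Corollary 1

We may assume $G(\rho)<\infty$. Apply Proposition 1 with $u=\kappa\hat\sigma$ to both $(\rho,a)$ and $(\rho_E,a_E)$. Both are compared with the same occupancy $\rho_\kappa$. By Pinsker's inequality and (19),

$$\mathrm{TV}(\rho,\rho_E)\le\sqrt{\frac H{8\kappa}}\,\Big(A+\|a\|_\rho+\kappa\big(\epsilon+\sqrt{G(\rho)}\big)\Big).$$

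Minimizing over $\kappa>0$ gives the claim. ∎

### D.3 Proof of Theorem 5

Let $\mathcal L$ be the generator (5) with $u=\kappa\hat\sigma$. Let $\sigma_\kappa=\hat\sigma-f^\star$ be the actuated score of $\rho_\kappa$.

**Part 1.** Itô's formula gives

$$\mathbb E_{\rho_\kappa}\varphi-\mathbb E_{\mu_0}\varphi-H\,\mathbb E_{\rho_\kappa}\mathcal L\varphi=0\qquad(\varphi\in C_b^2). \tag{20}$$

By (3), $\mathbb E_{\rho_\kappa}\mathcal L\varphi=\mathbb E_{\rho_\kappa}[\mathcal L_0\varphi+\kappa f^\star\cdot D\varphi]$. So (20) is the flow equation for $(\rho_\kappa,\kappa f^\star)$.

**Part 2.** Put $u=\kappa_0\hat\sigma+(\kappa-\kappa_0)f$. Then

$$\kappa f^\star+\kappa_0\sigma_\kappa-u=(\kappa-\kappa_0)(f^\star-f).$$

Proposition 1 and (19) give $\mathrm{KL}(\rho_\kappa\|\rho_{\pi(u,\kappa_0)})\le H\kappa^2\epsilon_f^2/(4\kappa_0)$. Apply Pinsker's inequality and add the bound (8).

**Part 3.** Identify the two measures with their densities. Put

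$$\ell=\log(\rho_E/\rho_\kappa),\qquad y=a_E+\kappa(\sigma_E-\hat\sigma).$$

Then $D\ell=\sigma_E-\sigma_\kappa$. Equation (12) for the expert reads

$$\mathbb E_{\rho_E}\varphi-\mathbb E_{\mu_0}\varphi-H\,\mathbb E_{\rho_E}\mathcal L\varphi=H\,\mathbb E_{\rho_E}[y\cdot D\varphi]. \tag{21}$$

Fix a smooth compactly supported $\omega:\mathbb R\to[0,\infty)$, and define the bounded $C^2$ functions

$$\Psi=\int_0^\ell\omega(v)\,dv,\qquad\Phi=\int_0^\ell e^v\omega(v)\,dv.$$

For either sign of $\ell$,

$$N:=\rho_E\Psi-\rho_\kappa\Phi=\rho_\kappa\int_0^\ell(e^\ell-e^v)\omega(v)\,dv\ge0,\qquad\Phi-\Psi=\int_0^\ell(e^v-1)\omega(v)\,dv\ge0.$$

Let $\chi_n(x)=\chi(x/n)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near the origin. Put $\Gamma=\kappa|D\ell|^2+\frac12|\Sigma^\top\nabla\ell|^2$. Since $\rho_E\nabla\Psi=\rho_\kappa\nabla\Phi$, the product and chain rules give

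$$\rho_E\,\mathcal L(\chi_n\Psi)-\rho_\kappa\,\mathcal L(\chi_n\Phi)=N\mathcal L\chi_n-\rho_E\,\chi_n\,\omega(\ell)\,\Gamma.$$

Subtract (20) at $\varphi=\chi_n\Phi$ from (21) at $\varphi=\chi_n\Psi$. Drop the nonnegative terms $\int\chi_nN$ and $\mathbb E_{\mu_0}[\chi_n(\Phi-\Psi)]$, and divide by $H$:

$$\mathbb E_{\rho_E}[\chi_n\omega(\ell)\Gamma]\le\mathbb E_{\rho_E}[\chi_n\omega(\ell)\,y\cdot D\ell]+\int N\mathcal L\chi_n+\mathbb E_{\rho_E}[\Psi\,y\cdot D\chi_n].$$

The last two terms tend to zero, because $\mathcal L\chi_n$ and $D\chi_n$ tend to zero uniformly while $N$ and $\rho_E\Psi y$ are integrable. Now use $\Gamma\ge\kappa|D\ell|^2$ and $y\cdot D\ell\le\frac\kappa2|D\ell|^2+\frac1{2\kappa}|y|^2$. Fatou's lemma gives

$$\kappa^2\,\mathbb E_{\rho_E}\big[\omega(\ell)|D\ell|^2\big]\le\mathbb E_{\rho_E}\big[\omega(\ell)|y|^2\big].$$

Let $\omega(v)$ increase to $1$, or to $e^{-v}$. Monotone convergence yields $\kappa\|D\ell\|_\nu\le\|y\|_\nu$ for $\nu=\rho_E$ and $\nu=\rho_\kappa$ respectively.

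Finally, $f^\star=D\ell+(\hat\sigma-\sigma_E)$, so

$$\|\kappa f^\star\|_\nu\le\|y\|_\nu+\kappa\|\hat\sigma-\sigma_E\|_\nu\le\|a_E\|_\nu+2\kappa\|\hat\sigma-\sigma_E\|_\nu.$$

For $\nu=\rho_E$ and $\kappa=A/\epsilon$, the right side is at most $3A$. ∎
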